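# Conditional optimality of the square-root exponent in semidefinite programming, and a conditional cube-root bound for linear-quadratic control

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for every fixed $\varepsilon>0$, a Boolean program with $T$ instructions and $s$ registers can be evaluated by solving a well-conditioned semidefinite program of order $s^{O(1)}T^{2+\varepsilon}$ to constant accuracy. Suppose that long programs admit no polynomial parallel speed-up with polynomial work. Then no method with parallelizable iterations can lower the exponent $1/2$ in the interior-point iteration bound for semidefinite programming. As an example we treat discrete-time linear-quadratic control with $m$ linear state constraints. Under the stronger assumption that there is no such speed-up even for $s\le(\log T)^{3/2}$, no such method can guarantee $m^{1/3-\eta}$ iterations times a polynomial in the state dimension, for any $\eta>0$.

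## 1 Introduction

Faybusovich and Moore ([11]) extended path-following to quadratic programs in a Hilbert space. For linear-quadratic control with $m$ inequality constraints, they reduced a Newton step to an unconstrained LQ-problem and a linear system. They closed with the hope that the number of steps grows very slowly with $m$. This count also governs parallel running time, because linear systems can be solved in polylogarithmic parallel time ([4]; see [22], [25] for Riccati equations). The general upper bounds grow like the square root of the number of constraints, the matrix order or the rank ([21], [1], [18]; see [19] for a recent account). We ask whether any method can do much better.

Known lower bounds concern methods that follow central trajectories or use prescribed directions ([27], [8], [2]), or functions hidden behind an oracle ([20], [5]). The P-completeness of linear programming ([9]) applies to all algorithms. However, an error can double at every gate of that reduction, so it does not limit bounds containing the logarithm of the accuracy. Reductions that tolerate errors come from refereed games and no-signaling proofs ([13], [12], [16], [15]). As far as we know, none of them gives an exponent matching an algorithm.

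We obtain a matching exponent for semidefinite programming, in the spirit of Condon's strict P-completeness ([7]). We reduce a computation with $T$ steps and $s$ bits of memory to a semidefinite program of order $n\le s^{O(1)}T^{2+\varepsilon}$. Its coefficients are small and its analytic center is the identity matrix. A polynomial-work algorithm with parallel time $n^{1/2-\eta}$ would therefore speed up every computation that is long compared with its memory. In particular, it would break the time-lock puzzles of [23].

A second reduction produces an LQ-problem with at most $T^{3+\varepsilon}$ linear constraints and state dimension at most $T^{\varepsilon}$. It requires $s\le(\log T)^{3/2}$. If such computations admit no polynomial speed-up, the hope expressed in [11] fails in the worst case for all methods with parallelizable steps.

The reductions are unconditional. The resulting lower bounds are conditional, since unconditional ones would separate P from NC.

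Controlling errors by conditioning on a check of the memory is an idea of Kalai, Raz and Rothblum ([16]). Our semidefinite check is the squared overlap of two fingerprints, as in [6]. We build the fingerprints by a simplified form of Ta-Shma's walk ([26]), whose compatibility with sums of squares was exploited for decoding in [14]. The relaxations are sparse versions of the moment and Sherali–Adams relaxations ([17], [10], [24]).

## 2 Sums of squares and fingerprints

Logarithms are binary, and $[P]$ is the indicator of a statement $P$. For a linear form $z$ on $\mathbb F_2^s$, put $\chi_z(x)=(-1)^{z(x)}$. In real-valued expressions a bit is read as $0$ or $1$.

Given a set $Z$ of forms, let $\Sigma(Z)$ be the cone of sums of squares of functions in $\operatorname{span}\{\chi_z:z\in Z\}$. When $Z$ is understood, $f\preceq g$ means $g-f\in\Sigma(Z)$. We use four elementary rules.

(a) A nonnegative function that depends only on the forms in a subspace $W$ belongs to $\Sigma(W)$, since its square root depends on the same forms.

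(b) If $f\in\Sigma(Z)$ and $g\in\Sigma(Z')$, then $fg\in\Sigma(Z+Z')$.

(c) A positive semidefinite quadratic form, evaluated at functions in $\operatorname{span}\{\chi_z:z\in Z\}$, belongs to $\Sigma(Z)$.

(d) If $f\in\Sigma(Z)$ and $M$ is linear, then $\xi\mapsto f(M\xi+a)$ belongs to $\Sigma(\{z\circ M:z\in Z\})$ for every $a$.

For a multiset $\Phi$ of forms, define
$$\beta_\Phi(x)=\operatorname{avg}_{z\in\Phi}\chi_z(x).$$
Then $\beta_\Phi(0)=1$ and
$$1-\beta_\Phi^2=\tfrac12\operatorname{avg}_{z,z'\in\Phi}(\chi_z-\chi_{z'})^2\in\Sigma(\Phi).\tag{1}$$

We seek a small sum-of-squares certificate that $\beta_\Phi(x)^2$ is small whenever a given bit of $x$ is nonzero. Fix an integer $w\ge2$, let $s$ be sufficiently large in terms of $w$, and put $\lambda=(\log s)^{-w}$. Implied constants in this section may depend on $w$.

**Lemma 2.1** *There are an $\mathbb F_2$-vector space $G$, a family of forms $\Psi=(\psi(g))_{g\in G}$ containing $0$, and a set $Z_0\ni0$, all of size $s^{O(1)}$, such that*
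$$\lambda^2-x_i\beta_\Psi^2\in\Sigma(Z_0),\qquad i=1,\dots,s.\tag{2}$$

**Proof:** Put $h=\lceil2\log s/\log\log s\rceil$, so that $h^h\ge s$. Let $F$ be a field of characteristic two with $h^2/\lambda^2\le|F|<2h^2/\lambda^2$. Then $|F|^h=s^{O(1)}$.

Choose $s$ distinct monomials in $P_1,\dots,P_h$, each of degree less than $h$ in every variable. Let $f_x$ be their linear combination with coefficients $x_1,\dots,x_s$. Take $G=F^h\times F$, and let $\psi(p,c)$ be the form $x\mapsto\operatorname{Tr}(cf_x(p))$. Averaging over $c$ gives
$$\beta_\Psi(x)=\operatorname{avg}_{p\in F^h}[f_x(p)=0].$$

Fix $i$, with monomial $P_1^{k_1}\cdots P_h^{k_h}$. Let $c_r$ be the coefficient of $P_{r+1}^{k_{r+1}}\cdots P_h^{k_h}$ in $f_x(p_1,\dots,p_r,P_{r+1},\dots,P_h)$. Thus $c_0=x_i$ and $c_h=f_x(p)$. We claim that
$$x_i\beta_\Psi^2\ \preceq\ x_i\beta_\Psi\ \preceq\ \sum_{r=1}^h\operatorname{avg}_p[c_{r-1}\ne0,\ c_r=0]\ \preceq\ \frac{h^2}{|F|}.\tag{3}$$

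The first difference is the average over $p,p'$ of $x_i[f_x(p)=0][f_x(p')\ne0]$. The second is the average over $p$ of a nonnegative function of $c_0,\dots,c_h$.

For the third, fix $r$ and $p_1,\dots,p_{r-1}$. Then $c_r$ is a polynomial in $p_r$ of degree less than $h$. Its $h$ coefficients are linear in $x$, and one of them is $c_{r-1}$. Hence
$$h/|F|-\operatorname{avg}_{p_r}[c_{r-1}\ne0,\ c_r=0]$$
is a nonnegative function of these coefficients.

Over all $i$ we have used $s^{O(1)}$ nonnegative functions. Each depends on at most $h+1$ linear functions with values in $F$. Let $Z_0$ be the union of the corresponding subspaces of forms. Rule (a) proves (3), and (2) follows. ∎

The family $\Psi$ is much too long for the bound it gives. The following walk removes this inefficiency.

Put $\Gamma=G^w$. We use the theorem of [3]: in $\mathbb F_2^N$ there is an explicit multiset of size $O((N/\lambda)^2)$ on which every nontrivial character has average at most $\lambda$ in absolute value. Let $\Lambda\subset\Gamma$ be this multiset. Then
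$$|\Lambda|=O\big((\log s)^{2w+2}\big).\tag{4}$$

Give $\mathbb R^\Gamma$ the norm $\|u\|^2=\operatorname{avg}_vu(v)^2$, and let $J$ be the orthogonal projection onto the constants. Define
$$(Hu)(v)=\operatorname{avg}_{\gamma\in\Lambda}u(v+\gamma),\qquad(D_ju)(v)=\chi_{\psi(v_j)}(x)\,u(v),$$
$$P=D_1H\,D_2H\cdots D_wH.$$
The characters of $\Gamma$ diagonalize $H$, so $H=J+E$ with $\|E\|\le\lambda$. Only the sign matrices $D_j$ depend on $x$.

**Lemma 2.2** *The operator $P$ is a sum of at most $w^2$ terms $\beta_\Psi^{\,k}M$ with $0\le k\le w-1$. Here $M$ is a product of $w-k$ matrices $D_j$, at least $w-1-k$ copies of $E$, and at most one copy of $J$.*

**Proof:** Substitute $H=J+E$. One term contains no $J$, and for it $k=0$. Group the other terms by the positions $r\le r'$ of their first and last $J$. There are $w(w+1)/2\le w^2-1$ groups.

If $r=r'$, take $k=0$. If $r<r'$, the middle part of the group is
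$$J\,D_{r+1}H\cdots H\,D_{r'}\,J=\beta_\Psi^{\,r'-r}J.$$
To verify this identity, fix the shifts chosen by the copies of $H$. The matrices $D_{r+1},\dots,D_{r'}$ then read different coordinates of a uniform $v\in G^w$, each shifted by a constant. These coordinates are independent and uniform.

Outside the middle part there remain $(r-1)+(w-r')$ copies of $E$, as required for $k=r'-r$. ∎

**Proposition 2.1** *For every $\varepsilon>0$ there is $C$ such that, for all sufficiently large $s$ and all $0<\delta<1$, there are a multiset $\Phi$ and a set $Z\supset\Phi\cup\{0\}$ with $|Z|\le s^C\delta^{-1-\varepsilon}$ and*
$$\delta-x_i\beta_\Phi^2\in\Sigma(Z),\qquad i=1,\dots,s.\tag{5}$$

**Proof:** Choose $w$ with $(2w+3)/(2w-3)\le1+\varepsilon$. Put $\theta=w^2\lambda^{w-1}$, which is less than one for large $s$. Let $K$ be the least integer with $\theta^{2K}\le\delta$.

Set $u_j=P^j\mathbf 1$. Expanding the averages shows that $\operatorname{avg}_vu_j(v)=\beta_{\Phi_j}$ for a multiset $\Phi_j$ indexed by $\Gamma\times\Lambda^{jw}$. Each entry of $u_j$ lies in the span of the characters from $\Phi_j$. Take $\Phi=\Phi_K$ and
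$$Z=\Big(\bigcup_{j\le K}\Phi_j\Big)+\underbrace{\Psi+\dots+\Psi}_{w}+Z_0+\{0,x_1,\dots,x_s\}.\tag{6}$$

Consider a term $\beta_\Psi^kM$ of Lemma 2.2. Multiplying (2) by $x_i=x_i^2$ and by $\|\beta_\Psi^lMu_j\|^2$, for $l=0,\dots,k-1$, gives
$$x_i\|\beta_\Psi^kMu_j\|^2\preceq\lambda^{2k}x_i\|Mu_j\|^2.$$
Now remove the factors of $M$ one at a time. A sign matrix preserves the squared norm identically. Rule (c) gives $\|Eu\|^2\preceq\lambda^2\|u\|^2$ and $\|Ju\|^2\preceq\|u\|^2$. Hence
$$x_i\|\beta_\Psi^kMu_j\|^2\preceq\lambda^{2w-2}x_i\|u_j\|^2.$$
Every vector used here has entries supported on $\Phi_j$ plus at most $w$ copies of $\Psi$. By rule (b), all these certificates lie in $\Sigma(Z)$.

Rule (c) also gives $\|\sum_{l\le N}v_l\|^2\preceq N\sum_l\|v_l\|^2$. Applying it to Lemma 2.2, we obtain $x_i\|u_{j+1}\|^2\preceq\theta^2x_i\|u_j\|^2$. Therefore
$$x_i\beta_\Phi^2\preceq x_i\|u_K\|^2\preceq\theta^{2K}x_i\preceq\delta.$$

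It remains to count. For large $s$, (4) gives $|\Lambda|^w\le(\log s)^{2w^2+3w}$, while $\theta^{-2}\ge(\log s)^{2w^2-3w}$. Thus
$$|\Lambda|^{Kw}\le(\theta^{-2K})^{1+\varepsilon}\le(\theta^2\delta)^{-1-\varepsilon}.$$
The remaining factors in the size of (6) are $s^{O(1)}$. ∎

## 3 Sequential programs and the square-root bound

A *program* has $s$ one-bit registers, initially zero, and $T$ instructions. Each instruction overwrites one register with a specified Boolean function of two registers. The *output* is the last bit written. Constant functions allow an input to be loaded.

A *parallel algorithm* is a uniform family of Boolean circuits of polynomial size, possibly randomized with error probability at most $1/3$. Its *time* is its depth. A computation is *in NC* if it is deterministic and takes polylogarithmic time. We consider two hypotheses.

**(H1)** There are no $C,\eta>0$ for which a parallel algorithm evaluates all programs in time $Cs^CT^{1-\eta}$.

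**(H2)** There are no $C,\eta>0$ for which a parallel algorithm evaluates all programs with $s\le(\log T)^{3/2}$ in time $CT^{1-\eta}$.

Clearly (H2) implies (H1). If (H1) fails, then $t$ successive squarings modulo a $k$-bit integer can be performed with polynomial work in time $k^{O(1)}t^{1-\eta}$. This contradicts the assumption behind [23].

Consider the following problem for symmetric $n$ by $n$ matrices:
$$\langle C_0,X\rangle\to\min,\tag{7}$$
$$X\ \text{positive semidefinite},\qquad X_{aa}=1\ \text{ for all }a,\qquad X_{ab}=X_{cd}\ \text{ for }(ab,cd)\in\mathcal E.\tag{8}$$
Here $\mathcal E$ is a list of pairs of off-diagonal positions, $16C_0$ is integral, and $\sum_{a,b}|(C_0)_{ab}|\le4n$.

The identity matrix is feasible. By Hadamard's inequality it minimizes $-\log\det X$, so the central trajectory starts there. Standard path-following ([21], [1]) finds the optimal value within $1/8$ in $O(\sqrt n\log n)$ Newton steps.

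**Theorem 3.1** *For every $\varepsilon>0$ there is $C$ with the following property. From any program one can construct in NC a problem (7), (8) of order $n\le Cs^CT^{2+\varepsilon}$ whose optimal value is at most $0$ if the output is $1$, and at least $1/2$ if the output is $0$.*

**Proof:** Add idle registers if $s$ is too small. Take $\Phi$ and $Z$ from Proposition 2.1 with $\delta=1/(8T)$.

Let $\xi\in\mathbb F_2^T$ be a guess for the bits written, and let $\xi^*$ be the correct vector. Let $x^t(\xi)\in\mathbb F_2^s$ be the memory after $t$ instructions according to the guess. Each of its coordinates is zero or a coordinate of $\xi$, so $x^t$ is linear.

Let $v_t(\xi)$ indicate that $\xi_t$ differs from the result of instruction $t$ applied to $x^{t-1}(\xi)$. Put
$$f(\xi)=1-\xi_T+\sum_{t=1}^Tv_t(\xi).$$
Let $W_t$ be the space of forms spanned by $\xi_t$ and the three coordinates of $x^{t-1}$ named in instruction $t$. Define
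$$Z^t=\{z\circ x^t:z\in Z\},\qquad Z^*=\bigcup_{t=1}^T\big((Z^{t-1}\cup Z^t)+W_t\big).$$
Since $|W_t|\le16$, the number $n=|Z^*|$ satisfies $T\le n\le32T|Z|\le Cs^CT^{2+\varepsilon}$.

Index $X$ by $Z^*$. In (8), require $X_{zz'}$ to depend only on $z+z'$. A feasible $X$ then defines a linear functional $\mathcal L$ by $\mathcal L\chi_{z+z'}=X_{zz'}$. It satisfies $\mathcal L1=1$ and is nonnegative on $\Sigma(Z^*)$.

The objective is $\mathcal Lf=\sum_z\hat f(z)X_{0z}$. Each $v_t$ depends on at most three bits. Its Fourier coefficients are therefore multiples of $1/8$, and their absolute values sum to at most $\sqrt8$. So the objective has the required form.

If the output is $1$, the matrix $X_{zz'}=\chi_{z+z'}(\xi^*)$ is feasible and has objective value $f(\xi^*)=0$.

For the other case, introduce the error in the memory and its fingerprint:
$$e^t(\xi)=x^t(\xi)+x^t(\xi^*)\in\mathbb F_2^s,\qquad\beta_t=\beta_\Phi(e^t).$$
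Then $\beta_0=1$. By rule (d), the relations (1) and (5) hold for $e^t$ with certificates in $\Sigma(Z^t)$.

Put $d_t=[e^t\ne e^{t-1}]$. Let $\sigma_t$ be $v_t$ plus the sum of the three coordinates of $e^{t-1}$ named in instruction $t$. If $\sigma_t=0$, a correct bit is overwritten by a correct bit, so $d_t=0$. Thus $d_t\le\sigma_t$, and both functions depend only on $W_t$. With certificates in $\Sigma(Z^*)$, we now have
$$\beta_{t-1}^2-\beta_t^2=d_t(\beta_{t-1}^2-\beta_t^2)\ \preceq\ d_t\beta_{t-1}^2\ \preceq\ \sigma_t\beta_{t-1}^2\ \preceq\ 3\delta+v_t.\tag{9}$$
The first two inequalities use rules (a) and (b). The last uses (5) three times, and (1) multiplied by $v_t$.

The bit $e=[\xi_T\ne\xi_T^*]$ is a coordinate of $e^T$. Therefore
$$1-\beta_T^2+\delta-e=(1-e)(1-\beta_T^2)+(\delta-e\beta_T^2)\in\Sigma(Z^*).$$
Adding the inequalities (9), we obtain
$$e\ \preceq\ (3T+1)\delta+\sum_tv_t\ \preceq\ \frac12+\sum_tv_t.\tag{10}$$
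If the output is $0$, then $e=\xi_T$, and (10) says that $f-\frac12\in\Sigma(Z^*)$. Hence $\mathcal Lf\ge1/2$ for every feasible $X$.

Finally, the vector $\xi^*$ occurs only in the certificate, not in the problem. The forms in (6) can be listed independently of each other, using arithmetic in small fields and sums of logarithmically many explicit vectors. The maps $x^t$ are found by locating the latest write to each register. Repeated forms and equal sums are found by comparisons. All of this is in NC. ∎

**Theorem 3.2** *Assume (H1), and let $\eta>0$. No parallel algorithm finds the optimal value of every problem (7), (8) within $1/8$ in time $O(n^{1/2-\eta})$.*

**Proof:** We may assume $\eta<1/2$. Apply Theorem 3.1 with $\varepsilon=\eta$. Since $(2+\eta)(\frac12-\eta)\le1-\eta$, such an algorithm would evaluate every program in time $s^{O(1)}T^{1-\eta}$. ∎

Call an iterative method *parallelizable* if it stores polynomially many bits, and its initialization and each iteration take polylogarithmic parallel time. An iteration may solve polynomially many linear systems at once ([4]). The barrier, weights, step lengths and corrections are otherwise unrestricted.

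**Corollary 3.1** *Under (H1), no parallelizable method solves all problems (7), (8) within $1/8$ in $O(n^{1/2-\eta})$ iterations, for any $\eta>0$.*

**Remark 1** The exponent $2$ in Theorem 3.1 arises from $T$ instructions, each carrying a fingerprint of length about $T$. Such a fingerprint has overlaps of about $T^{-1/2}$. This suffices because the errors added in (9) are their squares.

## 4 Example: linear-quadratic control

Consider the time-dependent problem
$$\sum_{t=1}^N\big(y_t^{\mathsf T}Q_ty_t+u_t^{\mathsf T}R_tu_t\big)\to\min,\tag{11}$$
$$y_t=A_ty_{t-1}+B_tu_t,\qquad y_0\text{ given},\tag{12}$$
$$C_ty_t\ge0,\qquad t=1,\dots,N.\tag{13}$$
In this section $y_t,u_t\in\mathbb R^n$, and $m$ is the total number of scalar inequalities. After subtracting the free response, this is a finite-dimensional instance of the quadratic program of [11].

We call an instance *well-conditioned* if:

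- all data are dyadic rationals with $O(\log m)$ bits;
- all matrices $Q_t-I$ and $R_t-I$ are positive semidefinite;
- a trajectory is supplied whose entries are bounded by $1$ and whose slacks in (13) are at least $m^{-3}$.

**Theorem 4.1** *Fix $\varepsilon>0$, and let $T$ be sufficiently large. From a program with $s\le(\log T)^{3/2}$ one can construct in NC a number $J_0>0$ and a well-conditioned problem (11)–(13) with*
$$n\le T^\varepsilon,\qquad N\le m\le T^{3+\varepsilon}.$$
*Its optimal value is at most $J_0$ if the output is $1$, and at least $2J_0$ if the output is $0$.*

Two changes from Section 3 are needed. The fingerprint must be certified by linear inequalities. It must also be applied recursively, to keep the state small.

Fix an integer $d\ge3$ with $10/d<\varepsilon$. Append instructions that copy the output register to itself, so that $T=L^d$ for an integer $L$. This changes $T$ by a bounded factor. Put
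$$h=\lceil(\log T)^{3/4}\rceil,\qquad q=2^{\lceil(\log T)^{1/8}\rceil},\qquad b=\Big\lceil\Big(1+\frac1d\Big)\frac{\log L}{\log q}\Big\rceil,$$
and add idle registers so that $s=h^2$. As $T\to\infty$, we have $h=o(b)$, $bh=q^{o(1)}$, $q^h=T^{o(1)}$ and $q^b=L^{1+1/d+o(1)}$. Consequently
$$\delta:=(bh/q)^{b-h}=L^{-1-1/d+o(1)}\le\frac1{12s^2L}.\tag{14}$$

Arrange the bits of $x\in\mathbb F_2^s$ in an array $(x_{ij})_{0\le i,j<h}$, and choose distinct $\alpha_1,\dots,\alpha_b\in\mathbb F_q$. For $p\in\mathbb F_q^b$ define
$$c_{ik}(x)=\sum_jx_{ij}\alpha_k^j,\qquad H_p(x)=\Big(\sum_ic_{ik}(x)p_k^i\Big)_{k=1}^b.$$
Put $\varphi(x)=\operatorname{avg}_p[H_p(x)=0]$, and let $E(x)$ be the number of nonzero bits of $x$.

A *view* is a linear map of one of two kinds:

1. $x\mapsto\big(H_p(x),\ \text{row }i\text{ of }x,\ (c_{0k}(x),\dots,c_{h-1,k}(x))\big)$;
2. $x\mapsto\big(H_p(x^{<r}),\,x_r\big)$, where the bits are numbered $1,\dots,s$, and $x^{<r}$ keeps those before $r$ and sets the others to zero.

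An *atom* is the indicator of a nonempty fiber of a view. There are at most $q^{2b}T^{o(1)}\le L^3$ atoms. They generate a cone $\mathcal K$, which is invariant under translations of $x$ and contains every nonnegative function of a single view. In this section $f\preceq g$ means $g-f\in\mathcal K$.

**Lemma 4.1** *We have*
$$0\preceq\varphi\preceq1,\qquad1-\varphi\preceq E,\qquad\varphi E\preceq\delta E,\qquad E\preceq2s(1-\varphi).\tag{15}$$

**Proof:** The first assertion is immediate. For the second, write
$$E-[H_p(x)\ne0]=\sum_{r=1}^s\Big(x_r+[H_p(x^{<r})\ne0]-[H_p(x^{<r+1})\ne0]\Big).$$
Each summand is a nonnegative function of a view of the second kind. Now average over $p$.

For the third assertion, let $\pi_k(x)$ be the fraction of $p_k\in\mathbb F_q$ with $\sum_ic_{ik}(x)p_k^i=0$. For $I\subset\{1,\dots,b\}$ put $\varphi_I=\prod_{k\in I}\pi_k$. This is the average over $p$ of the indicator that the coordinates of $H_p(x)$ in $I$ vanish.

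Suppose $|I|>h$. If $x_{ij}=1$, then $c_{ik}\ne0$ for some $k\in I$, because a nonzero polynomial of degree less than $h$ has fewer than $h$ roots. For the same reason, $[c_{ik}\ne0]\pi_k\le h/q$. Hence
$$x_{ij}\varphi_I\ \preceq\ \sum_{k\in I}x_{ij}[c_{ik}\ne0]\,\varphi_I\ \preceq\ \frac hq\sum_{k\in I}x_{ij}\varphi_{I\setminus\{k\}}.$$
Both differences are sums of averages of nonnegative functions of views of the first kind. Start from $I=\{1,\dots,b\}$, apply this $b-h$ times, and finish with $x_{ij}\varphi_I\preceq x_{ij}$. This gives $x_r\varphi\preceq\delta x_r$ for every bit $x_r$. Summing over $r$ proves the third assertion.

Finally,
$$1-\varphi-(1-\delta)x_r=(1-x_r)(1-\varphi)+(\delta x_r-x_r\varphi)\in\mathcal K.$$
Since $\delta\le1/2$, summing over $r$ proves the fourth assertion. ∎

Let $\mathcal V$ be the space of functions of $(x^0,\dots,x^L)\in(\mathbb F_2^s)^{L+1}$ spanned by the products $f(x^{l-1})g(x^l)$, where $f,g$ are atoms and $1\le l\le L$. There are at most $L^7$ such products, and $\mathcal V$ has a basis of characters. Call a linear functional on $\mathcal V$ *admissible* if it is nonnegative on these products. Put $S=6s$.

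**Lemma 4.2** *Fix $a^0,\dots,a^L\in\mathbb F_2^s$, and put $\varphi_l=\varphi(x^l+a^l)$ and $E_l=E(x^l+a^l)$. Suppose that $\mathcal L$ is admissible and*
$$\mathcal L(\varphi_{l-1}E_l)\le S\,\mathcal L(\varphi_{l-1}E_{l-1})+\rho_l,\qquad\rho_l\ge0,\quad l=1,\dots,L.\tag{16}$$
*Then $\mathcal LE_L\le S\,\mathcal LE_0+S\sum_l\rho_l$.*

**Proof:** Put $P_l=\mathcal L(1-\varphi_l)\ge0$. By (15), (16) and (14),
$$\begin{aligned}P_l-P_{l-1}&=\mathcal L\big(\varphi_{l-1}(1-\varphi_l)\big)-\mathcal L\big((1-\varphi_{l-1})\varphi_l\big)\\&\le\mathcal L(\varphi_{l-1}E_l)\\&\le S\delta\,\mathcal LE_{l-1}+\rho_l\\&\le2sS\delta P_{l-1}+\rho_l\ \le\ P_{l-1}/L+\rho_l.\end{aligned}$$
Thus $P_L\le3(P_0+\sum_l\rho_l)$. It remains to use $P_0\le\mathcal LE_0$ and $\mathcal LE_L\le2sP_L$. ∎

The same factor $S$ occurs in the hypothesis and in the conclusion. This is what permits recursion.

**Proof of Theorem 4.1:** *The tree.* We construct a tree of depth $d$. Every node $\nu$ has an interval of instructions and a linear functional $\mathcal L_\nu$. The root has the entire program and satisfies $\mathcal L_\nu1=1$.

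At an internal node, divide the interval into $L$ equal parts. The variables $x^0,\dots,x^L$ represent the memory at their endpoints. We require $\mathcal L_\nu$ to be admissible on $\mathcal V$.

A leaf has a single instruction. Its functional acts on polynomials of degree at most three in the $2s$ bits of memory before and after that instruction. We require it to be nonnegative on the indicator of every assignment to three bits. Let $V_\nu$ count the bits in which the later memory differs from the result of applying the instruction to the earlier memory.

An internal node $\nu$ has a child $\nu'$ for each triple $(l,p,c)$, where $1\le l\le L$, $p\in\mathbb F_q^b$, and $c$ is in the range of $H_p$. The interval of the child is the $l$-th part. If $\chi$ is $1$, or the character of one of the $2s$ bits at the endpoints of that part, we require
$$\mathcal L_{\nu'}\chi=q^{-b}\mathcal L_\nu\big([H_p(x^{l-1})=c]\,\chi\big)+u_{\nu',\chi},\qquad u_{\nu',1}=0.\tag{17}$$
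The other $2s$ numbers $u_{\nu',\chi}$ are free variables, called *mismatches*.

The number $N$ of nodes satisfies
$$T\le N\le2(Lq^{2b})^d=T^{3+2/d+o(1)}.$$
Each node has at most $L^7$ inequalities.

*The control system.* Visit the nodes in depth-first order, parents first, one node per stage. The state has one block for each depth. On visiting a node, we store in its block the values of its functional on the character basis. The other blocks are unchanged.

The parent is then in the preceding block, so (17) is a linear state equation with the mismatches as controls. Further controls set the remaining coordinates of the block. At the root, the value $\mathcal L1=1$ is retained from $y_0$, whose other entries are zero, and all other coordinates of the block are set by controls.

This defines (12), and the inequalities at the visited node define (13). We have $n\le(d+1)L^7$ and $m\le NL^7$, so the size bounds hold.

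*The cost.* Call the following linear functions *residuals*:

- all mismatches;
- $\mathcal L_\nu V_\nu$ at each leaf;
- $\mathcal LE(x^0)$ and $\mathcal L(1-x^L_{\rm out})$ at the root, where "out" is the output register.

There are at most $3sN$ residuals. Each depends on a single state vector or a single control vector. Take the cost
$$\sum_t(\|y_t\|^2+\|u_t\|^2)+12snN^2S^{2d+2}\sum(\text{residual})^2,\tag{18}$$
and put $J_0=2nN$.

*Conditioning.* The data are dyadic with $O(\log T)$ bits. The tree has fixed depth, and the data require only linear algebra on matrices of polylogarithmic size. So the construction is in NC.

Scale every inequality so that its coefficient of $\mathcal L_\nu1$ is one. Choose the controls so that every functional vanishes on all nonconstant characters. By (17), the value on $1$ decreases by a factor of at most $q^{2b}$ from a parent to a child. Every slack is therefore at least $q^{-2bd}\ge T^{-3}\ge m^{-3}$. All entries of this trajectory are bounded by $1$.

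*Output $1$.* Let every $\mathcal L_\nu$ be a multiple of evaluation at the true memory contents, with the multiple in $[0,1]$ determined by (17). All constraints hold, all residuals vanish, and all entries are bounded by $1$. The cost is at most $J_0$.

*Output $0$.* Take any feasible trajectory. At a node, let $E_{\rm start}$ and $E_{\rm end}$ count the wrong bits at the two endpoints, compared with the true computation. Let $\mu_\nu$ be the sum of the absolute values of its mismatches. Define
$$\rho_\nu=\mathcal L_\nu V_\nu\ \text{ at leaves},\qquad\rho_\nu=S\sum_{\nu'\text{ child of }\nu}(\rho_{\nu'}+S\mu_{\nu'})\ \text{ otherwise}.$$
These numbers are nonnegative. We prove from the leaves upward that
$$\mathcal L_\nu E_{\rm end}\le S\,\mathcal L_\nu E_{\rm start}+\rho_\nu.\tag{19}$$

At a leaf, a later bit can be wrong only if its equation is violated or one of its arguments is wrong. Each such statement is an inequality on at most three bits. Each earlier bit is an argument of at most two later bits. Summing gives (19), even with $2$ in place of $S$.

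At an internal node, let $a^0,\dots,a^L$ be the true memory contents. Fix $l$, and add (19) over the children $(l,p,H_p(a^{l-1}))$, $p\in\mathbb F_q^b$. By linearity of $H_p$,
$$q^{-b}\sum_p[H_p(x^{l-1})=H_p(a^{l-1})]=\varphi_{l-1}.$$
Hence (17) turns this sum into (16), with $\rho_l$ equal to the sum of $\rho_{\nu'}+S\mu_{\nu'}$ over these children. Lemma 4.2 now gives (19).

Since the true output is $0$, the bit $x^L_{\rm out}$ at the root is one of the summands of $E_{\rm end}$. Also $E_{\rm start}=E(x^0)$ there. Thus
$$1\le\mathcal L(1-x^L_{\rm out})+\mathcal LE_{\rm end}\le S^{d+1}\sum|\text{residual}|.$$
By the Cauchy–Schwarz inequality, the squared residuals sum to at least $(3sNS^{2d+2})^{-1}$. The cost (18) is therefore at least $4nN=2J_0$. ∎

**Corollary 4.1** *Assume (H2), and let $C,\eta>0$. No parallel algorithm finds the optimal value of every well-conditioned problem (11)–(13) with relative error $1/4$ in time $O(n^Cm^{1/3-\eta})$. No parallelizable method does so in $O(n^Cm^{1/3-\eta})$ iterations.*

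**Proof:** We may assume $\eta<1/3$. This accuracy distinguishes the two cases of Theorem 4.1. Choose $\varepsilon$ with
$$C\varepsilon+(3+\varepsilon)\left(\tfrac13-\eta\right)<1-\eta.$$
Either kind of algorithm would then contradict (H2). ∎

## 5 Concluding Remarks

Under (H1), the exponent $1/2$ attained by path-following for semidefinite programming is optimal among all parallelizable methods. This holds even with unit diagonal, small coefficients, constant accuracy and a known analytic center.

Under (H2), constrained linear-quadratic control requires a number of parallelizable steps that is polynomial in the number of constraints. This holds even when the state dimension is at most an arbitrarily small fixed power of that number. The slow growth anticipated in [11] must then rely on further structure in the problem.

The control result is not sharp. It leaves a gap between the exponents $1/3$ and $1/2$, and it says nothing about fixed state dimension. It also needs the stronger hypothesis, because the certificates in Lemma 4.1 are small only for short memories. We do not know whether (H1) suffices there, or whether linear inequalities alone can force the exponent $1/2$.

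## References

[1] F. Alizadeh, Interior point methods in semidefinite programming with applications to combinatorial optimization, *SIAM J. Optim.* 5 (1995).

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, *STOC*, 2022.

[3] N. Alon, O. Goldreich, J. Håstad and R. Peralta, Simple constructions of almost $k$-wise independent random variables, *Random Structures Algorithms* 3 (1992).

[4] A. Borodin, J. von zur Gathen and J. Hopcroft, Fast parallel matrix and GCD computations, *Inform. and Control* 52 (1982).

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *NeurIPS*, 2019.

[6] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, *Phys. Rev. Lett.* 87 (2001).

[7] A. Condon, A theory of strict P-completeness, *Comput. Complexity* 4 (1994).

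[8] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* 113 (2008).

[9] D. Dobkin, R. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979).

[10] H. Fawzi, J. Saunderson and P. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Math. Program.* 160 (2016).

[11] L. Faybusovich and J. B. Moore, A long-step path-following algorithm for the convex quadratic programming problem in a Hilbert space, *Proc. 34th IEEE Conference on Decision and Control*, 1995.

[12] U. Feige and J. Kilian, Making games short, *STOC*, 1997.

[13] J. Feigenbaum, D. Koller and P. Shor, A game-theoretic classification of interactive complexity classes, *Structure in Complexity Theory*, 1995.

[14] F. G. Jeronimo, D. Quintana, S. Srivastava and M. Tulsiani, Unique decoding of explicit $\epsilon$-balanced codes near the Gilbert–Varshamov bound, *FOCS*, 2020.

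[15] Y. T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, *ITCS*, 2016.

[16] Y. T. Kalai, R. Raz and R. Rothblum, How to delegate computations: the power of no-signaling proofs, *STOC*, 2014.

[17] J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* 11 (2001).

[18] Y. T. Lee and A. Sidford, Path finding methods for linear programming, *FOCS*, 2014.

[19] C.-H. Liu, A. Sidford and T.-W. Tu, Near-optimal parallel $M$-matrix scaling, arXiv:2610.22302.

[20] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).

[21] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[22] I. Nielsen and D. Axehill, A parallel Riccati factorization algorithm with applications to model predictive control, arXiv:1407.6898.

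[23] R. Rivest, A. Shamir and D. Wagner, *Time-lock puzzles and timed-release crypto*, MIT technical report, 1996.

[24] H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).

[25] J. Sousa-Pinto and D. Orban, Dual-regularized Riccati recursions for interior-point optimal control, arXiv:2509.16370.

[26] A. Ta-Shma, Explicit, almost optimal, epsilon-balanced codes, *STOC*, 2017.

[27] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62 (1996).
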